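# What the Server Can See: Exact Gradients Hide Equalized Odds, Minibatch Noise Reveals It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Server-side debiasing aims to make a federated model fair while clients keep sending ordinary cross-entropy gradients. Its existing analysis assumes that the server can approximate the true fairness gradient. We study when it can, and find that noisy gradients are exponentially more useful than exact ones. From two rounds of minibatch gradients, a server with no data obtains an exactly unbiased estimate of the gradient of any smooth group statistic. This holds for any feature extractor, with no extra variance factor from the batch size, the dimension or client heterogeneity. The server can therefore optimize the true fair objective and enforce equalized odds. With full-batch gradients, on ReLU networks of any depth, it can do no better in the worst case than replace predictions by coin flips. This lower bound lasts for exponentially many rounds and covers every server that is deterministic or broadcasts differentially private models. We also characterize the losses that cause this obstruction.

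**Index Terms:** Federated learning, Equalized odds, Server-side debiasing, Round complexity

## I. Introduction

In federated learning (FL) [2], a server trains a model from gradients that clients compute on private data. The model may have different error rates on different demographic groups, which violates equalized odds [3]. The usual remedies ask clients to report fairness statistics or change their training objective [4]–[6].

Yu et al. [1] proposed to leave the clients unchanged. Their method, EquFL, distills synthetic data from early checkpoints and adds the gradient of a fairness loss on these data to each update. Its fairness guarantee rests on their Assumption 3, that this gradient is close to the true one. Its convergence theorem lets the correction vanish, so the limit is the ordinary FedAvg optimum. This leaves a basic question open: *do ordinary gradients contain the information needed to make a model fair?*

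**Our contribution:** We show that the information can be missing from the mean of the gradients, and that their covariance always supplies it. The cross-entropy gradient couples the label only to the derivative of the network's score. Error rates couple the label to a nonlinear function of the score. Squaring the gradient creates the missing term, and the difference between two minibatch gradients lets the server measure that square.

**Theory:** Our results are as follows.

- Two minibatch rounds give an unbiased estimate of a group statistic or its gradient (Theorem 1). Calibrated updates then converge to the optimum of the true fair objective (Theorem 2).
- In $\tilde O(\epsilon^{-3})$ rounds, the server comes within $\epsilon$ of the best fair post-processing of a bounded score, with no convexity assumption (Theorem 3).
- With full-batch gradients, the same task can need exponentially many rounds at every depth (Theorem 4). For one hidden layer the obstruction persists with small integer features (Theorem 5).
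- Among smooth convex Lipschitz classification losses, the obstruction occurs exactly for those with a linear odd part. One spare layer in the clients' network removes it (Theorem 6).

## II. Preliminaries and Related Work

### A. Federated Learning (FL)

A record is a triple $(x,a,y)\in\mathbb R^d\times\{0,1\}\times\{\pm1\}$ of features, group and label. Client $i\le n$ holds $N_i$ records. Put $N=\sum_iN_i$ and $\alpha_i=N_i/N$. We write $\mathbb E_{\mathcal D}$ for the average over a record $(X,A,Y)$ of the pooled dataset $\mathcal D$.

A model $w=(u,v,b_0,b_1)$ has the score
$$f_w(x,a)=v^\top\varphi_u(x,a)+b_a,$$
where $\varphi_u$ is any feature extractor applied record by record. In ReLU networks we let every bias depend on $a$. A plain network with $a$ among its inputs can emulate this with one extra unit per layer. Gradients are computed by backpropagation, with $\mathrm{ReLU}'(0)=0$. For a vector $g$, let $g[a]$ be its $b_a$-coordinate.

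The training loss is $\mathcal L(w)=\mathbb E_{\mathcal D}\log(1+e^{-Yf_w})$. One record has gradient $r(f_w,y)\nabla f_w$, where
$$r(t,y)=\tfrac12\big(\tanh(t/2)-y\big).\tag{1}$$
In a round, the server broadcasts a model of its choice and sees each client's average gradient. A *full-batch* client averages over all its records. A *minibatch* client averages over a fresh uniformly random subset of size $m_i$.

### B. Fairness Metrics

A classifier $h(x,a)\in[0,1]$ gives the probability of predicting $+1$. Let $\mathrm{acc}(h)$ be its accuracy on $\mathcal D$. Its equalized odds gap is
$$\mathrm{EO}(h)=\max_y\big|\mathbb E_{\mathcal D}[h\mid A=0,Y=y]-\mathbb E_{\mathcal D}[h\mid A=1,Y=y]\big|.$$
The four events $\{A=a,Y=y\}$ are *cells*, with masses $P_{a,y}$.

Our benchmark is a Lipschitz version of the post-processing in [3]. For a score $f$, let $\mathrm{OPT}(f)$ be the best accuracy of a classifier $h_a(f(x,a))$ with zero gap, where $h_0,h_1:\mathbb R\to[0,1]$ are nondecreasing and 1-Lipschitz. Rescaling $f$ gives any other Lipschitz constant.

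A *polynomial fairness loss* is a function $\mathcal F=H(\Psi_1,\dots,\Psi_k)$, where $H$ is a polynomial, $\Psi_l(w)=\mathbb E_{\mathcal D}\psi_l(f_w,A,Y)$, and each $\psi_l$ is $C^2$ in the score. An example is $\sum_y(P_{1,y}\mathcal L_{0,y}-P_{0,y}\mathcal L_{1,y})^2$, where $\mathcal L_{a,y}$ is a cell's contribution to $\mathcal L$. It has the same zeros as the equalized odds loss of [1]. Smoothed demographic parity and calibration gaps give further examples after squaring and clearing denominators.

### C. Bias Mitigation in FL

The methods of [4]–[6] obtain fairness information from cooperating clients. EquFL [1] replaces it by trajectory matching [7]. Zeng et al. [5] prove limits for specific algorithms based on local fair training. We know of no earlier lower bound against general server strategies, and no earlier unbiased fairness gradient built from unmodified cross-entropy updates. Table I summarizes our bounds.

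**Table I.** Rounds needed to approach $\mathrm{OPT}(f)$ with a small gap, for bounded scores and cell masses bounded below. The network has $p$ parameters and $L$ hidden layers.

| Clients return | Rounds |
|---|---|
| Minibatch cross-entropy gradients | $\tilde O(\epsilon^{-3})$ |
| Full-batch cross-entropy gradients, deterministic server | $\Omega(N/(pL^2))$ for $N\le2^{d/4}$ |
| Full-batch cross-entropy gradients, private broadcasts | $\Omega(2^{d/2})$ |
| Full-batch gradients, with a nonlinear odd part or a spare layer | Independent of $N,d,p$ |

Abbe et al. [9] simulate statistical queries and sample-based learning by gradient descent on specially designed networks. Here the architecture is fixed. Servers that alter weights to extract records appear in [10], [11], and gradient variance is estimated from batch gradients in [15].

Our lower bounds build on four ideas from elsewhere. Patrini et al. [8] showed that, for linear models, a loss with a linear odd part sees the labels only through $\mathbb E[YX]$. Long and Servedio [14] used mislabeled points of large margin against convex losses. Lemma 3 is a version of the recursive construction in Safran's depth hierarchy [12], with width $7d$ in place of $O(d^4)$. Theorem 5 lifts a dual polynomial in the manner of Sherstov [13].

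## III. Our Method

### A. Overview

Let $\xi$ be a uniform sign. Equation (1) gives
$$\mathbb E_\xi\big[2\xi\,r(\xi t,y)\big]=\tanh(t/2),\qquad \mathbb E_\xi\big[-2\xi\,r(\xi t,y)^2\big]=y\tanh(t/2).\tag{2}$$
The server measures the first expression through the mean of the gradients, and the second through their second moment. It can rescale and shift $t$ by editing the output layer. Mixtures of the resulting functions reproduce any statistic of the score, group and label.

### B. Generation of Probe Models

Suppose $|f_w|\le B$ on the data. Let $q(t,a,y)=q_{a,0}(t)+y\,q_{a,1}(t)$ be absolutely continuous in $t\in[-B,B]$, and define
$$V(q)=\sum_{a,j}\Big(|q_{a,j}(-B)|+|q_{a,j}(B)|+\int_{-B}^B|q_{a,j}'|\Big).$$
Extend each $q_{a,j}$ to $\mathbb R$ by tapering it linearly to zero. Lemma 1 constructs signed measures $\nu_{a,j}$ on pairs $(s,\theta)$, $s>0$, with total variation $\Lambda=\sum_{a,j}\|\nu_{a,j}\|\le V(q)$ and
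$$\int\tanh\frac{s(t-\theta)}2\,d\nu_{a,j}=q_{a,j}(t),\qquad\int\tanh\frac{st}2\,d\nu_{a,j}=0.\tag{3}$$

The server draws $(a,j,s,\theta)$ from $|\nu_{a,j}|/\Lambda$ and records the sign $\varsigma$ of $\nu_{a,j}$ there. It draws an independent uniform sign $\xi$. The *probe* is the model with score $\xi F$, where
$$F=s\,\big(f_w-\theta\,\mathbf 1\{A=a\}\big).$$
It differs from $w$ only in the output layer.

### C. Generation of Calibrated Update

The server broadcasts the probe twice and divides the $u$-block of each reply by $\xi s$. Call client $i$'s two rescaled replies $g_i$ and $g_i'$. With $\lambda_i=m_i(N_i-1)/(N_i-m_i)$, the server computes
$$\bar g=\sum_i\alpha_ig_i,\qquad S=\sum_i\alpha_i\Big(\frac{\lambda_i}2\big(g_i[a]-g_i'[a]\big)(g_i-g_i')+g_i[a]\,g_i'\Big).$$
It outputs
$$\hat g(q)=\begin{cases}2\Lambda\varsigma\xi\,\bar g&\text{if }j=0,\\-2\Lambda\varsigma\xi\,S&\text{if }j=1,\end{cases}\qquad\hat e(q)=\hat g(q)[0]+\hat g(q)[1].$$

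For a polynomial fairness loss, expand $\nabla\mathcal F=\sum_l\partial_lH(\Psi)\nabla\Psi_l$ into monomials. Replace every factor $\Psi_l$ by an independent copy of $\hat e(\psi_l)$, and every factor $\nabla\Psi_l$ by an independent copy of $\hat g(\partial_t\psi_l)$. The result is the calibrated update $g_0$. The number of rounds it takes depends only on $H$.

## IV. Theoretical Performance Analysis

Theorems 1–3 use two assumptions.

**Assumption 1.** At each model $w$ from which probes are built, $|f_w|\le B$ and $\|\nabla f_w\|\le G$ on all records. The server knows $B\ge1$.

**Assumption 2.** Clients use minibatches of known sizes $1\le m_i\le N_i/2$.

**Theorem 1.** *Under Assumptions 1–2, for every dataset and every $q$,*
$$\mathbb E\,\hat g(q)=\mathbb E_{\mathcal D}\big[q(f_w,A,Y)\nabla f_w\big],\qquad\mathbb E\,\hat e(q)=\mathbb E_{\mathcal D}\,q(f_w,A,Y).$$
*Moreover, $\mathbb E\|\hat g(q)\|^2\le(58\,V(q)\,G)^2$ and $\mathbb E\,\hat e(q)^2\le(58\,V(q))^2$.*

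*Proof.* See Appendix B.

**Theorem 2.** *Let $\mathcal F$ be a polynomial fairness loss, and let Assumptions 1–2 hold on a closed convex set $\mathcal W$. Then $\mathbb Eg_0=\nabla\mathcal F(w)$ and $\mathbb E\|g_0\|^2\le C^2G^2$, where $C$ depends only on $H$, the $\psi_l$ and $B$.*

*Fix $\gamma>0$. If $\mathcal L+\gamma\mathcal F$ is differentiable and $\mu$-strongly convex on $\mathcal W$, with minimizer $w^\star$, then*
$$w^{t+1}=\Pi_{\mathcal W}\Big(w^t-\frac1{\mu t}\Big(\gamma g_0^t+\sum_i\alpha_ig_i^t\Big)\Big)\quad\text{satisfies}\quad\mathbb E\|w^T-w^\star\|^2\le\frac{4(1+\gamma C)^2G^2}{\mu^2T}.$$
*Here $g_i^t$ is client $i$'s ordinary reply at $w^t$, and $\Pi_{\mathcal W}$ is the projection.*

*Proof.* See Appendix C.

**Theorem 3.** *Let Assumption 2 hold. Let $f$ be any model with $|f|\le B$ on the data, and let all cells have mass at least $P_{\min}$. For $\epsilon,\delta\in(0,1/2)$, a server using*
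$$O\Big(\frac{B}{P_{\min}^2\,\epsilon^3}\log\frac B{\epsilon\delta}\Big)$$
*rounds outputs, with probability at least $1-\delta$, a classifier with $\mathrm{EO}(h)\le\epsilon$ and $\mathrm{acc}(h)\ge\mathrm{OPT}(f)-\epsilon$. Given $f$, its broadcasts do not depend on the data.*

*Proof.* See Appendix D.

We now turn to full-batch clients. The server may have unlimited computing power, choose arbitrary real weights adaptively, and output any classifier.

**Theorem 4.** *Fix a rational $\kappa\in(0,1/3]$, an $\epsilon>0$ and a privacy level $\varepsilon_{\rm p}\ge0$. There are constants $B,k,c>0$ with the following property.*

*Take a fully connected ReLU architecture with $L\ge1$ hidden layers of width at least $7d$, with $U\le2^{d/4}$ hidden units and $p$ parameters. Let $N\le2^{d/4}$ be a multiple of $k$, and let $n\le N/k$. There are a model $f^\star$ in this architecture and a family of datasets of size $N$, each with four equal cells, $|f^\star|\le B$ and*
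$$\mathrm{OPT}(f^\star)\ge1-\kappa-\epsilon.$$
*Consider a server that knows $f^\star$ and uses $T$ full-batch rounds. Suppose that either*

*(a) it is deterministic and $T\le cN/(pL^2)$, or*

*(b) its sequence of broadcasts is $(\varepsilon_{\rm p},c/N)$-differentially private under replacement of one record, and $T\le c\,2^{d/2}$.*

*Then on some dataset in the family its output satisfies*
$$\mathbb E\,\mathrm{EO}(h)\ \ge\ \frac\kappa{1-\kappa}\big(2\,\mathbb E\,\mathrm{acc}(h)-1\big)-\epsilon.\tag{4}$$

*Proof.* See Appendix E.

In (b), the server sees exact gradients and its final output need not be private. The next theorem needs neither determinism nor privacy.

**Theorem 5.** *Fix $\kappa\in(0,1/3]$ and $\epsilon\in(0,1)$. There are $Q=O(\epsilon^{-2})$ and $c>0$ such that the following holds for all large odd $d$. There is a network $f^\star$ with one hidden layer of $Qd$ units and parameters bounded by $Q$. There are two distributions $\mathcal P_0,\mathcal P_1$ with features in $\{1,\dots,Q\}^d$, equal cells and $\mathrm{OPT}(f^\star)\ge1-\kappa-\epsilon$, such that*
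$$\|\nabla\mathcal L_{\mathcal P_0}(w)-\nabla\mathcal L_{\mathcal P_1}(w)\|\le2^{-cd}\|w\|$$
*for every ReLU network $w$ with one hidden layer of any width.*

*Let any randomized server broadcast $T$ such models of norm at most $W$, and receive their population gradients plus independent $\mathcal N(0,\sigma^2I)$ noise. On one of the two distributions, (4) holds with $\epsilon$ replaced by $\epsilon+2^{-cd}W\sqrt T/\sigma$.*

*Proof.* See Appendix F.

**Theorem 6.** *Let full-batch clients use a loss $\phi(yf)$, where $\phi$ is convex, $C^1$, Lipschitz and not affine, with $\phi'(0)<0$.*

*(i) If $\phi(t)-\phi(-t)$ is linear, Theorems 4 and 5 hold for $\phi$.*

*(ii) Suppose that it is not linear, or that the clients' network has one more ReLU layer on top than $f$ does. Then a deterministic server attains the gap and accuracy of Theorem 3. Given $f$, its broadcasts do not depend on the data, and their number depends only on $\phi,B,P_{\min},\epsilon$.*

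*Proof.* See Appendix G.

**Remark.** Inequality (4) is the trade-off obtained by coin flips. On the hard datasets, thresholding $f^\star$ has accuracy about $1-\kappa/2$ and gap about $\kappa$. Replacing a fraction of its predictions by fair coins traces the line in (4).

Take $\kappa=0.1$ and ignore terms of order $\epsilon$. The given model is 95% accurate, and a multiple of it is a fixed point of FedAvg. A server covered by Theorem 4 that guarantees a gap of $0.01$ falls to 54.5% accuracy. With minibatch clients, Theorem 3 closes the gap at 90% accuracy in a constant number of rounds. Its broadcasts also meet the privacy condition in (b).

## V. Discussion and Limitations

**Trajectory matching:** With its random seed fixed, EquFL is a deterministic server, so Theorem 4(a) applies to it in the full-gradient setting of its analysis. The proof gives a dataset that reproduces every checkpoint exactly and on which every group-blind classifier has zero gap. On the real data the gap is about $\kappa$. Even perfect trajectory matching therefore cannot certify fairness. This is a worst-case statement and does not contradict the experiments in [1].

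**Privacy of the probes:** Theorem 3 does not rely on extracting records. It reads only $g_i[0]$ and $g_i[1]$, and one record moves this pair by at most $2/m_i$. Suppose clients release only this pair, with added $\mathcal N(0,I/m_i)$ noise. Subtracting $\lambda_i/m_i$ from client $i$'s scalar second-moment estimate removes the bias, and the variance bound changes by a constant factor. Then $T$ rounds are $(2T/m_i)$-zero-concentrated differentially private against the server [22].

**Scope of the lower bounds:** Theorem 4 uses exponentially fine feature scales, as does [12]. Theorem 5 avoids them only for one hidden layer. Neither covers a randomized, non-private server with exact arithmetic, which may try to reconstruct the records [10], [11].

**Scope of the method:** We assume binary labels, two groups, one unclipped gradient per reply, and access to individual replies. Pairwise metrics such as consistency are not covered. We report no experiments and have not optimized the exponent in Theorem 3.

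## VI. Conclusion

A server can enforce equalized odds without data of its own and without changing its clients. Exact cross-entropy gradients can hide the necessary information for exponentially many rounds. The covariance of minibatch gradients supplies it, and turns the accuracy of the calibrated update from an assumption into a theorem.

## Appendix

Lemmas 1–3 are stated and proved in Appendix H.

### A. Details of the Hard Distributions

Fix $\kappa\in(0,1/3]$ and integers $R\ge7$, $\ell\ge1$. For $1\le j\le\ell$, put
$$t_j=R(2j-1),\qquad\beta_j=\frac1{t_j}\prod_{i\le\ell,\ i\ne j}\frac{t_i^2-1}{t_i^2-t_j^2},\qquad\tau_j=\operatorname{sgn}(\beta_j)\,t_j.$$
The *clean* and *noisy* margin laws are the normalizations of
$$\delta_1+\kappa\sum_j|\beta_j|\,\delta_{-\tau_j}\qquad\text{and}\qquad(1-\kappa)\delta_1+\kappa\delta_{-1}+\kappa\sum_j|\beta_j|\,\delta_{\tau_j}.$$
Let $\zeta$ be their common mass outside $\{\pm1\}$.

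Suppose we have a score $f^\star$ and, for each $t\in\{\pm1,\pm t_1,\dots,\pm t_\ell\}$, a distribution $\mu_t$ on $\{x:f^\star(x)=t\}$. To generate a group, draw a uniform label $Y$ and an independent margin $M$. Then set $t=YM$ and draw $X\sim\mu_t$.

Let $\mathcal P_a$ have two groups of equal mass, with group $a$ noisy and the other clean. Finally, define
$$\Delta(h)=\mathrm{EO}(h)-\frac\kappa{1-\kappa}\big(2\,\mathrm{acc}(h)-1\big)\in[-\tfrac12,\tfrac32].$$
Inequality (4) says that $\mathbb E\Delta(h)\ge-\epsilon$.

### B. Proof of Theorem 1

Condition on the probe. The gradient of its score equals $\nabla f_w$, except that the $u$-block is multiplied by $\xi s$. Hence $g_i$ and $g_i'$ are independent minibatch averages of
$$Z=r(\xi F,Y)\nabla f_w,\qquad\text{where}\quad Z[a]=r(\xi F,Y)\mathbf 1\{A=a\}.$$

Write $\mathbb E_i$ and $\mathrm{Cov}_i$ for moments over client $i$'s records. An average sampled without replacement has covariance $\mathrm{Cov}_i(Z)/\lambda_i$. The bracket for client $i$ in $S$ therefore has mean
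$$\mathrm{Cov}_i(Z[a],Z)+\mathbb E_iZ[a]\;\mathbb E_iZ=\mathbb E_i\big[Z[a]\,Z\big].$$
It follows that
$$\mathbb E\bar g=\mathbb E_{\mathcal D}[r(\xi F,Y)\nabla f_w],\qquad\mathbb ES=\mathbb E_{\mathcal D}[\mathbf 1\{A=a\}\,r(\xi F,Y)^2\nabla f_w].$$

Average over $\xi$ using (2), and then over $(a,j,s,\theta)$:
$$\mathbb E\hat g(q)=\sum_a\mathbb E_{\mathcal D}\Big[\Big(\int\tanh\frac F2\,d\nu_{a,0}+Y\mathbf 1\{A=a\}\int\tanh\frac F2\,d\nu_{a,1}\Big)\nabla f_w\Big].$$
By (3), the inner bracket equals $q(f_w,a,Y)$ when $A=a$ and zero otherwise. This proves that $\hat g(q)$ is unbiased.

For the second moment, take $m$ independent centered vectors of norm at most $D$. Expanding the fourth power shows that their average $\bar Z$ satisfies $\mathbb E\|\bar Z\|^4\le3D^4/m^2$.

The same bound holds without replacement. Indeed, the expectation of a convex function of a scalar sample sum is no larger without replacement than with it [16, Theorem 4]. Apply this to each projection in $\|z\|^4=\frac13\mathbb E\langle z,\mathsf g\rangle^4$, where $\mathsf g$ is a standard Gaussian vector.

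Since $|r|\le1$, we may take $D=2$ for $Z[a]$ and $D=2G$ for $Z$. The $L^4$ norms of $g_i[a]-g_i'[a]$ and $g_i-g_i'$ are then at most $4\cdot3^{1/4}/\sqrt{m_i}$ and $4\cdot3^{1/4}G/\sqrt{m_i}$. Assumption 2 gives $\lambda_i\le2m_i$. By the inequalities of Hölder and Minkowski,
$$\|S\|_{L^2}\le16\sqrt3\,G+G\le29G.$$
Also $\|\bar g\|\le G$, so $\|\hat g(q)\|_{L^2}\le58\Lambda G$.

The linear map $g\mapsto g[0]+g[1]$ sends $\nabla f_w$ to $1$. Applying it throughout gives both claims for $\hat e(q)$, with $G$ replaced by $1$. ∎

### C. Proof of Theorem 2

Within each monomial the estimates are independent, so their means multiply and so do their second moments. Each monomial has exactly one vector factor. Theorem 1 now gives $\mathbb Eg_0=\nabla\mathcal F(w)$ and $\|g_0\|_{L^2}\le CG$.

The update is thus projected stochastic gradient descent on $\mathcal L+\gamma\mathcal F$. Its gradients are unbiased, with second moment at most $D^2=(1+\gamma C)^2G^2$. For a $\mu$-strongly convex objective and steps $1/(\mu t)$, such iterates satisfy $\mathbb E\|w^T-w^\star\|^2\le4D^2/(\mu^2T)$ by [17, Lemma 1]. ∎

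### D. Proof of Theorem 3

Put $\eta=\epsilon/6$ and $\eta'=P_{\min}\eta/4$. Divide $[-B,B]$ into $J=\lceil2B/\eta\rceil$ equal intervals. Let $\rho_j$ be the ramp rising from $0$ to $1$ on the $j$th interval, and let $\rho_0=1$.

Each function $q=\rho_j(t)\mathbf 1\{A=a,Y=y\}$ has $V(q)=2$. For each one, take a median of means of $O(\eta'^{-2}\log(J/\delta))$ copies of $\hat e(q)$. By Theorem 1, all $4(J+1)$ estimates are within $\eta'$ of the truth with probability at least $1-\delta$. This uses the stated number of rounds.

Consider classifiers $h_a=\sum_j\pi_{a,j}\rho_j$ with $\pi_{a,j}\ge0$ and $\sum_j\pi_{a,j}\le1$. For all of them simultaneously, the plug-in estimate of each conditional rate has error at most $2\eta'/(P_{\min}/2)=\eta$. The estimated accuracy has error at most $6\eta'\le\eta$.

The server maximizes estimated accuracy subject to an estimated gap of at most $4\eta$. This is a linear program, and its solution has true gap at most $6\eta$.

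The piecewise linear interpolant of an optimal post-processing has the above form and is uniformly within $\eta$ of it. Its true gap is at most $2\eta$, so it is feasible. The solution therefore has accuracy at least $\mathrm{OPT}(f)-3\eta$. ∎

### E. Proof of Theorem 4

**The datasets.** Choose an integer $K$ such that $R=\kappa K$ is an integer at least $\max(7,2/\epsilon)$. Use Appendix A with $\ell=1$, so that $\beta_1=1/R$ and $\zeta\le\epsilon/2$. The margin laws are uniform on two multisets of size $K+1$:

- clean: $K$ copies of $1$ and one copy of $-R$;
- noisy: $K-R$ copies of $1$, $R$ copies of $-1$ and one copy of $R$.

Take $f^\star$ and the needles from Lemma 3. A *block* on a needle $x(\cdot)$ consists of the records $(x(yM),a,y)$ for all $a$ and $y$, where $M$ runs through the multiset chosen for group $a$. It has $k=4(K+1)$ records.

The family consists of all datasets of $N/k$ blocks, with whole blocks assigned to clients in a fixed way. Set $B=R$. Lemma 2(ii) gives the bound on $\mathrm{OPT}(f^\star)$.

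For given needles, let $\mathcal D^{\rm cl}$ be clean everywhere. Let $\mathcal D^{(a)}$ be noisy exactly in group $a$ of every block. Its empirical distribution is a $\mathcal P_a$, where $\mu_t$ is the law of $x(t)$ for a uniformly random block.

**Uncut blocks reveal nothing about their type.** By (1), the gradient sum over one group of one block is
$$\tfrac12\sum\tanh(f_w/2)\nabla f_w-\tfrac12\sum y\,\nabla f_w.$$
The first sum depends only on the features, which agree in the clean and noisy versions. Suppose $w$ does not cut the needle. Then $\nabla f_w(x(t),a)$ is affine in $t$ on $\{\pm1,\pm R\}$, so the second sum agrees too, by Lemma 2(i). Changing the type of an uncut block therefore changes no reply.

**Part (a).** We first choose $N/k$ needles of which no network cuts $7pL^2$.

The set of needles cut by $w$ is determined by its activation pattern on $8\cdot4^{dL}$ inputs. We count these patterns layer by layer, as in [18]. Once the activations in earlier layers are fixed, the pre-activations in the next layer are polynomials in $w$ of degree at most $L$. By Warren's theorem in the form given in [19], any $m$ such polynomials take at most $(8eLm)^p$ sign vectors. The number of patterns is therefore at most
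$$\big(64e\,LU\,4^{dL}\big)^{pL}\le2^{3dpL^2}.$$
Here we used $L\le U\le2^{d/4}$ and $d\ge16$, which follows from $7d\le2^{d/4}$.

Draw the needles independently and uniformly. By Lemma 3, a fixed realizable pattern cuts at least $7pL^2$ of them with probability at most $(NU2^{-d})^{7pL^2}\le2^{-3.5dpL^2}$. A union bound shows that the required choice exists.

Run the server on $\mathcal D^{\rm cl}$ for this choice, and let $h$ be its output. Its broadcasts cut a fraction $\vartheta\le7pL^2Tk/N\le7kc$ of the blocks. Let $\tilde{\mathcal D}^{(a)}$ be noisy exactly in group $a$ of the remaining blocks. By induction over rounds, the server has the same transcript and the same output on $\tilde{\mathcal D}^{(0)}$ and $\tilde{\mathcal D}^{(1)}$ as on $\mathcal D^{\rm cl}$.

Each conditional rate of $h$ differs by at most $\vartheta$ between $\tilde{\mathcal D}^{(a)}$ and $\mathcal D^{(a)}$. Hence $\Delta(h)$ differs by at most $3\vartheta$. By Lemma 2(iii), $\Delta(h)\ge-\zeta-21kc$ on one of the two datasets $\tilde{\mathcal D}^{(a)}$. Take $c\le\epsilon/(42k)$.

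**Part (b).** Draw the needles independently and uniformly, and run the server on $\mathcal D^{\rm cl}$.

If block $j$ is replaced by a fixed block, the broadcasts become independent of needle $j$. They then cut it with probability at most $TU2^{-d}$. The replacement changes at most $k$ records. Apply group privacy for each choice of needles, and average. In the original run, needle $j$ is cut with probability at most
$$e^{k\varepsilon_{\rm p}}\big(TU2^{-d}+kc/N\big).$$
Summing over the $N/k$ blocks, some needle is cut with probability at most $2ce^{k\varepsilon_{\rm p}}$.

Use the same server coins on $\mathcal D^{\rm cl}$, $\mathcal D^{(0)}$ and $\mathcal D^{(1)}$. When no needle is cut, the three runs coincide. By Lemma 2(iii) and $\Delta\ge-1/2$, the mean of $\Delta$ on $\mathcal D^{(a)}$ is at least $-\zeta-ce^{k\varepsilon_{\rm p}}$. This mean is over the needles, the coins and a uniform $a$. Take $c\le\epsilon e^{-k\varepsilon_{\rm p}}/2$. Some choice of needles and $a$ then gives (4). ∎

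**The fixed point in the Remark.** On one group of a block, the loss of the score $\lambda t+b$ is the same for both types and is even in $b$. At $b=0$, it is coercive in $\lambda$ and decreasing at $\lambda=0$. It thus has a critical point $(\lambda^\star,0)$ with $\lambda^\star>0$, where the residuals are orthogonal to $1$ and $t$. Since $f^\star$ cuts no needle, every client's gradient vanishes at $\lambda^\star f^\star$.

### F. Proof of Theorem 5

Let $R$ be the smallest odd integer at least $\max(7,1/\epsilon)$. For odd $d\ge2R$, put $\ell=\lfloor d/(2R)\rfloor$. Let $Q$ be the smallest power of two with $\rho:=2/\sqrt Q\le1/(4eR)$, and write $[Q]=\{1,\dots,Q\}$.

The Rudin–Shapiro signs of length $Q/2$ have all exponential sums bounded by $\sqrt Q$ [20]. Following them by their negatives gives a balanced function $\chi:[Q]\to\{\pm1\}$ with
$$\Big|\frac1Q\sum_x\chi(x)e^{\mathrm i\theta x}\Big|\le\rho\quad\text{for all real }\theta.$$

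Set $f^\star(x)=\sum_i\chi(x_i)$. The units $(x_i-j)_+$, $0\le j<Q$, compute it with coefficients bounded by $4$. Let $\mu_t$ be uniform on $\{x\in[Q]^d:f^\star(x)=t\}$. These sets are nonempty because the values $t$ in Appendix A are odd and satisfy $|t|\le d$. This defines $\mathcal P_0$ and $\mathcal P_1$, and Lemma 2(ii) bounds $\mathrm{OPT}(f^\star)$.

Let $\psi$ be the indicator of a halfspace, possibly multiplied by one coordinate $x_j$. For $I\subseteq[d]$, put $\hat\psi(I)=\mathbb E[\psi(x)\prod_{i\in I}\chi(x_i)]$, with $x$ uniform on $[Q]^d$.

By Cramer's rule, a halfspace on $[Q]^d$ has integer weights of size $(Qd)^{O(d)}$. Its indicator is therefore that of an interval in a cyclic group of order $(Qd)^{O(d)}$, evaluated at an integer linear form. The Fourier coefficients of such an interval have absolute sum $O(d\log(Qd))$. Each character factors over the coordinates, so
$$|\hat\psi(I)|\le O\big(Qd\log(Qd)\big)\,\rho^{|I|-1}.$$

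To sample $\mu_t$, choose $z\in\{\pm1\}^d$ uniformly with sum $t$. Then draw $x$ with density $\prod_i(1+z_i\chi(x_i))$ relative to the uniform law. Thus
$$\mathbb E_{\mu_t}\psi=\sum_I\hat\psi(I)\,\mathbb E\Big[\prod_{i\in I}z_i\,\Big|\,t\Big].$$
By symmetry, the last factor is a polynomial in $t$ of degree at most $|I|$. It is bounded by $1$ at the attainable values of $t$.

By Lemma 2(i), the terms with $|I|\le2\ell$ contribute equally to $\mathbb E[Y\psi(X)]$ in a clean and a noisy group. For $m>2\ell$ we have $m\ge d/(2R)$, and hence $\binom dm\rho^m\le(ed\rho/m)^m\le2^{-m}$. The clean and noisy values of $\mathbb E[Y\psi(X)]$ thus differ by at most
$$\delta_d=O\big(Q\rho^{-1}d\log(Qd)\big)\,4^{-\ell}.$$

The two distributions have the same law of $(X,A)$. By (1), their gradients differ only through $\mathbb E[Y\nabla f_w]$. The output offsets contribute nothing, since labels are balanced in each group.

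Consider a hidden unit with input weights $u'$, biases $b_0',b_1'$ and output weight $v'$. Each of its $d+2$ input coordinates differs by at most $|v'|\delta_d$. Its output coordinate differs by at most $(\|u'\|_1+\max_a|b_a'|)\delta_d$. The whole difference has norm at most $\sqrt{d+2}\,\delta_d\|w\|$. This is at most $2^{-cd}\|w\|$ for $c=1/(2R)$ and large $d$.

By the chain rule for relative entropy and Pinsker's inequality, the two noisy transcripts are within total variation distance $2^{-cd}W\sqrt T/(2\sigma)$. The range of $\Delta$ has length $2$, so Lemma 2(iii) gives the last claim. ∎

### G. Proof of Theorem 6

The residual is now $r(t,y)=\frac12(e(t)+y\,o(t))$, where
$$e(t)=\phi'(t)-\phi'(-t),\qquad o(t)=\phi'(t)+\phi'(-t).$$
Both functions are bounded and continuous. The function $e$ is odd and nonconstant, and $o$ is even with $o(0)\ne0$. Moreover, $o$ is constant exactly when $\phi(t)-\phi(-t)$ is linear.

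(i) The proofs of Theorems 4 and 5 use only that the coefficient of $y$ in $r$ is constant. Its size is absorbed in $2^{-cd}$ for large $d$.

(ii) By Appendix D, it suffices to compute $\mathbb E_{\mathcal D}[\rho_j(f)\mathbf 1\{A=a\}]$ and $\mathbb E_{\mathcal D}[Y\rho_j(f)\mathbf 1\{A=a\}]$ within $\eta'$.

Suppose $o$ is nonconstant. Broadcast the two scores $\pm(sf+b)$. The difference and the sum of the aggregated $b_a$-coordinates are
$$\mathbb E_{\mathcal D}[e(sf+b)\mathbf 1\{A=a\}]\quad\text{and}\quad\mathbb E_{\mathcal D}[Y\,o(sf+b)\mathbf 1\{A=a\}].$$
The affine reparametrizations of a bounded, continuous, nonconstant function span a dense subspace of $C[-B,B]$ [21, Theorem 2]. So finitely many pairs $(s,b)$ suffice, and they depend only on $\phi,B,P_{\min},\epsilon$.

Suppose instead that there is a spare layer. Let one of its units compute $Z=(f-\theta)_+\mathbf 1\{A=a\}$, using the threshold $B$ in the other group. Set all output weights to zero and both offsets to $b$. The gradient in this unit's output weight is
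$$\tfrac12\big(e(b)\,\mathbb E_{\mathcal D}Z+o(b)\,\mathbb E_{\mathcal D}[YZ]\big).$$
Taking $b=0$, and then any $b$ with $e(b)\ne0$, gives both expectations. On $[-B,B]$, each $\rho_j$ is a linear combination of two functions $(t-\theta)_+$. ∎

### H. Useful Technical Lemmas

**Lemma 1.** *Let $q:\mathbb R\to\mathbb R$ be absolutely continuous and vanish at $\pm\infty$, with $q'\in L^1$. There is a signed measure $\nu$ with $\|\nu\|\le\|q'\|_1$ that satisfies both identities in (3) for $q$ and all real $t$.*

*Proof.* The densities $K_s(t)=\frac{d}{dt}\frac12\tanh(st/2)$ form an approximate identity as $s\to\infty$. Set $q_0=q$ and $q_{m+1}=q_m-q_m*K_{s_m}$, where $s_m$ is so large that $\|q_{m+1}'\|_1\le\frac12\|q_m'\|_1$.

Each $q_m$ vanishes at $\pm\infty$. Hence $\int q_m'=0$ and $\|q_m\|_\infty\le\|q_m'\|_1\to0$. Telescoping and integrating by parts give
$$q(t)=\sum_m(q_m*K_{s_m})(t)=\sum_m\frac12\int q_m'(\theta)\tanh\frac{s_m(t-\theta)}2\,d\theta.$$
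Take $\nu=\sum_m\delta_{s_m}\otimes\frac12q_m'(\theta)\,d\theta$. The second identity follows from $\int q_m'=0$. ∎

**Lemma 2.** *In the setting of Appendix A:*

*(i) $\zeta\le1/R$. Clean and noisy groups have the same law of $X$, and the same value of $\mathbb E[YP(t)]$ for every polynomial $P$ of degree at most $2\ell$.*

*(ii) If each group's margin law is a mixture of the clean and noisy laws, then $\mathrm{OPT}(f^\star)\ge1-\kappa-\zeta$.*

*(iii) Every classifier satisfies $\frac12\big(\Delta_{\mathcal P_0}(h)+\Delta_{\mathcal P_1}(h)\big)\ge-\zeta$.*

*Proof.* (i) Differentiating $\cos(\pi z/2)=\prod_{i\ge1}(1-z^2/(2i-1)^2)$ at $z=2j-1$ gives
$$\prod_{i\ne j}\Big|1-\frac{(2j-1)^2}{(2i-1)^2}\Big|=\frac{\pi(2j-1)}4.$$
The factors with $i>\ell$ are below $1$, so $|\beta_j|\le4/(\pi R(2j-1)^2)$. Thus $\zeta\le\kappa\sum_j|\beta_j|\le\kappa\pi/(2R)\le1/R$.

Both margin laws give the same law of $|M|$, hence of $t$ and of $X$. Next, $\mathbb E[YP(t)]=\mathbb E P_{\rm odd}(M)$, and $P_{\rm odd}(t)/t$ is a polynomial in $t^2$ of degree below $\ell$. Lagrange interpolation gives $P_{\rm odd}(1)=\sum_j\beta_jP_{\rm odd}(t_j)$. The difference of the two expectations is a multiple of $P_{\rm odd}(1)-\sum_j\beta_jP_{\rm odd}(t_j)$, so it vanishes.

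(ii) Put $J_a=\mathbb E[\operatorname{sgn}M\mid A=a]$ and $J=\min_aJ_a$. Then $J\ge1-2\kappa-2\zeta>0$. Take
$$h_a(t)=\tfrac12+\frac J{2J_a}\max(-1,\min(1,t)).$$
Its rate in cell $(a,y)$ is $(1+yJ)/2$. It therefore has zero gap and accuracy $(1+J)/2$.

(iii) Labels are balanced, so the true positive rate minus the false positive rate in group $a$ equals $\mathbb E[Y(2h-1)\mid A=a]$. When the group is clean, write this as $J_a^{\rm cl}=I_a+E_a$. Here $I_a$ is the contribution of $|t|=1$, and $|E_a|\le\zeta$.

In a noisy group, labels with $|t|=1$ are flipped with probability $\kappa$, and all other labels are flipped. The same quantity is then $J_a^{\rm no}=(1-2\kappa)I_a-E_a$. Under $\mathcal P_a$,
$$\mathrm{EO}(h)\ge\tfrac12\big(J_{1-a}^{\rm cl}-J_a^{\rm no}\big),\qquad2\,\mathrm{acc}(h)-1=\tfrac12\big(J_{1-a}^{\rm cl}+J_a^{\rm no}\big).$$
Let $\bar I=(I_0+I_1)/2$. Averaged over $a$, the first quantity is at least $\kappa\bar I-\zeta$ and the second equals $(1-\kappa)\bar I$. ∎

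A *needle* is an affine map $x:[-R,R]\to\mathbb R^d$. A unit is *active* when its pre-activation is positive. A network *cuts* a needle if, for some group $a$, the four inputs $(x(t),a)$ with $t\in\{\pm1,\pm R\}$ do not all have the same active units.

**Lemma 3.** *There are a ReLU network $f^\star$ with $L$ hidden layers of width $7d$, which ignores $a$, and $4^{dL}$ needles on which $f^\star(x(t))=t$. This network cuts none of them. Every ReLU network with $L$ hidden layers and $U$ hidden units cuts at most a fraction $U2^{-d}$ of them.*

*Proof.* **Centers.** Encode $\omega\in\{0,1,2,3\}^d$ by the vector $\bar\omega\in\{0,1\}^{3d}$ with entries $\mathbf 1\{\omega_i\ge j\}$, $j=1,2,3$. Then $\omega=\Gamma_0\bar\omega$ for a fixed $d\times3d$ matrix $\Gamma_0$.

An affine subspace of dimension $m$ contains at most $2^m$ binary vectors, because some $m$ coordinates determine the others. So any set of more than $2^{d-1}$ encodings contains $d+1$ affinely independent ones. Their images under a matrix $\Gamma$ remain affinely independent unless a nonzero polynomial in $\Gamma$ vanishes.

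Choose $\Gamma$ outside these finitely many zero sets, and so near $\Gamma_0$ that $\|\Gamma\bar\omega-\omega\|_\infty<1/8$ for all $\omega$. Let $\mathcal C=[-4,4]^d$ and $\iota_\omega(x)=\Gamma\bar\omega+\varrho x$. Affine independence is an open condition. For a small enough $\varrho\in(0,1/32)$, no hyperplane therefore meets more than $2^{d-1}$ of the $4^d$ cubes $\iota_\omega(\mathcal C)\subset\mathcal C$.

**The network.** Let $\mathrm{ramp}(x)\in\mathbb R^{3d}$ have entries $2(x_i-j+\frac34)_+-2(x_i-j+\frac14)_+$. On $\iota_\omega(\mathcal C)$ we have $\|x-\omega\|_\infty<1/4$, so $\mathrm{ramp}(x)=\bar\omega$ and $x_i=(x_i+1)_+-1$. On these cubes, one hidden layer of $7d$ units thus computes
$$\Phi(x)=\big(x-\Gamma\,\mathrm{ramp}(x)\big)/\varrho.$$
Its activations are constant on each cube, and $\Phi\circ\iota_\omega$ is the identity on $\mathcal C$. Define
$$f^\star=R\,e_1^\top\Phi^{\circ L},\qquad x(t)=\iota_{\omega^1}\circ\dots\circ\iota_{\omega^L}(te_1/R),$$
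with one needle for each sequence $\omega^1,\dots,\omega^L$. Then $f^\star(x(t))=t$, and $f^\star$ cuts no needle.

**Other networks.** Fix a network and a group. Draw the $\omega^j$ independently and uniformly. Put $\mathcal C_0=\mathcal C$ and $\mathcal C_j=\iota_{\omega^1}\circ\dots\circ\iota_{\omega^j}(\mathcal C)$.

Condition on $\omega^1,\dots,\omega^{j-1}$, and suppose all layers before $j$ have constant activations on $\mathcal C_{j-1}$. Then each pre-activation in layer $j$ is affine on $\mathcal C_{j-1}$. If the unit's activation varies on $\mathcal C_j$, the zero set of this affine function pulls back to a hyperplane that meets $\iota_{\omega^j}(\mathcal C)$. This has probability at most $2^{d-1}/4^d=2^{-d-1}$.

Take a union bound over the $U$ units and both groups. With probability at least $1-U2^{-d}$, all activations are constant on $\mathcal C_L$, which contains the needle. ∎
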